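# Interactive Submodular Set Cover in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In interactive submodular set cover, a question may have several valid responses, and an adversary chooses among them. We ask what this ambiguity costs when the questions must be submitted in $k$ batches. Without ambiguity, batching loses a factor of $O(kN^{1/k})$ on instances of size $N$. We show that yes/no questions with "don't care" entries already raise the loss to $N^{\tilde\Theta(1/\sqrt k)}$, and that this loss ends abruptly. It is still $\exp(\Omega(\sqrt{\log N/\log\log N}))$ with $\gamma\ln N$ batches, for a constant $\gamma>0$, but only $O(\log N)$ with $16\ln N+1$ batches. For unrestricted ambiguity the loss is $N^{\Theta(1/\sqrt k)}$. The lower bounds are unconditional and hold for exact active learning with unit costs.

## 1 Introduction

Consider an advertiser who must reach a hidden group of people and who learns about the group from the reactions to its advertisements. Guillory and Bilmes [10] model this as *interactive submodular set cover*. Their greedy algorithm is nearly optimal, but it waits for each reaction before sending the next advertisement. They also show that ignoring feedback can be very expensive. A real campaign lies between these extremes and runs in a few waves. How many waves does it need?

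The model of [10] has a feature that makes this question interesting. The hidden target need not determine the response to a question. It determines a *set* of valid responses, and an adversary picks one. In the sequential problem this ambiguity leaves the greedy guarantee unchanged. In a batch it gives the adversary a new power: it can coordinate its responses so that many individually useful questions all reveal the same thing.

We measure this power. Let $N$ be the size of an instance, and let $\rho$ be the largest number of valid responses that one hypothesis has to one question. The *$k$-round gap* is the optimal worst-case cost with $k$ batches divided by the optimal worst-case cost with no limit on batches. The table gives the largest possible gap, with $\gamma>0$ an absolute constant.

| Ambiguity | Rounds | Largest gap |
|---|---|---|
| $\rho=1$ (standard argument) | any $k$ | at most $2kN^{1/k}$ |
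| $\rho=2$ | $k\le\gamma\ln N$ | between $N^{\Omega(1/\sqrt{k\log 2k})}$ and $N^{O(1/\sqrt k)}$ |
| any $\rho$ | $k\ge 8\rho\ln N+1$ | at most $3(1+\ln N)$ |
| unrestricted | $k=O((\log N/\log\log N)^2)$, small constant | $N^{\Theta(1/\sqrt k)}$ |

For $\rho=2$ the table shows a threshold. With $\Theta(\log N)$ rounds, a polynomial time algorithm matches the sequential greedy guarantee up to a factor of 3. With a constant factor fewer rounds, even an allowance of $\exp(\Theta(\sqrt{\log N/\log\log N}))$ times the optimal cost can be too little. For $\rho=1$ there is no such threshold, since a polylogarithmic gap is already possible with $\log N/\log\log N$ rounds.

Our first algorithm builds a batch by reserving a share of the objective for each likely response to each question. Our second samples questions at random. The main lower bound uses nearly antipodal points on a sphere. On these instances a batch that is far larger than necessary still shrinks the version space by only a constant factor.

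## 2 Background

### 2.1 Interactive Submodular Set Cover

An instance has a finite hypothesis class $H$ containing an unknown target, questions $Q$ with positive costs $c(q)$, and responses $R$. For each $q$ and $h$ we know the nonempty set $q(h)\subseteq R$ of valid responses. Each $h$ has a monotone non-decreasing submodular function $F_h$ on subsets of $Q\times R$, and there is a threshold $\alpha$. As in [10], these take nonnegative integer values.

A *record* is a set $S\subseteq Q\times R$. Its version space $V(S)$ consists of the hypotheses $h$ with $r\in q(h)$ for all $(q,r)\in S$. Its *deficit* is
$$D(S)=\sum_{h\in V(S)}\max\{0,\alpha-F_h(S)\}.$$
In the notation of [10], $D=|H|(\alpha-\bar F_\alpha)$. A strategy is *correct* if it always ends with $D(S)=0$. We assume that a correct strategy exists, and write $OPT$ for the least worst-case cost of one. Exact active learning, where the goal is $|V(S)|=1$, is the case $F_h(S)=|H\setminus V(S)|$ and $\alpha=|H|-1$.

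An *oracle* is any map $T:Q\to R$. For $\hat Q\subseteq Q$, write $T(\hat Q)=\{(q,T(q)):q\in\hat Q\}$. The General Cover Cost $GCC$ is the least number such that every oracle $T$ has a set $\hat Q$ with $c(\hat Q)\le GCC$ and $D(T(\hat Q))=0$.

**Proposition 1** ([10]). *The function $-D$ is monotone non-decreasing and submodular, and $GCC\le OPT$. The sequential worst-case greedy algorithm costs at most $(1+\ln(\alpha|H|))\,GCC$.*

### 2.2 Concentration on the Sphere

We use a standard consequence of Lévy's inequality [14, Theorem 14.1.1]. Measures on the sphere are normalized to have total mass 1.

**Proposition 2.** *If two subsets of the unit sphere in $\mathbb R^d$ each have measure greater than $2e^{-u^2d/2}$, then they contain points at distance at most $2u$ from each other.*

## 3 Problem Statement

> **$k$-Round Interactive Submodular Set Cover**
>
> **Given:** An instance of interactive submodular set cover and an integer $k\ge1$
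>
> **Repeat at most $k$ times:** Submit a set of questions. The adversary sees the whole set and then gives a valid response to each question.
>
> **Require:** $D(S)=0$ for the final record $S$
>
> **Objective:** Minimize the worst-case total cost

Let $OPT_k$ be the optimum over deterministic strategies. The $k$-round gap is $OPT_k/OPT$. For $k=1$ this is the adaptivity gap of [10]. The *ambiguity* of an instance is $\rho=\max_{q,h}|q(h)|$. Its *size* is $\max\{\alpha|H|,|Q|,|R|\}$. Throughout, $N\ge16$ is an upper bound on the size.

### 3.1 Connection to Stochastic Covering

Limited adaptivity is well understood for the main stochastic models. Agarwal, Assadi and Khanna [1] treat independent items. Ghuge, Gupta and Nagarajan [8] treat both independent items and an explicit list of scenarios. In these models the $k$-round gap for expected cost has exponent $1/k$, up to logarithmic factors. Esfandiari, Karbasi and Mirrokni [6] give policies with few rounds under adaptive submodularity. Jia, Navidi, Nagarajan and Ravi [12] study yes/no tests with don't care entries, but resolve these entries by coin flips.

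In none of these models does an adversary choose among valid responses. When it has no such choice, the heavy-path idea behind the scenario bound of [8] also applies to worst-case cost.

**Proposition 3.** *If $\rho=1$, then $OPT_k\le 2k|H|^{1/k}\,OPT$.*

*Proof.* Take an optimal decision tree and put $\mu=2|H|^{1/k}$. Since $\rho=1$, nodes on different branches are reached by disjoint sets of hypotheses.

Suppose that before round $i$ we have followed the tree to a node reached by at most $|H|/\mu^{i-1}$ hypotheses. The nodes at or below it that are reached by more than $|H|/\mu^i$ hypotheses form a subtree with fewer than $\mu$ leaves. Ask all of its questions, at cost at most $\mu\,OPT$. The responses either finish the tree or lead to a node reached by at most $|H|/\mu^i$ hypotheses. Finally, $|H|/\mu^k<1$. ∎

The disjointness used here fails as soon as $\rho=2$. Theorem 3 shows that the conclusion fails too.

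### 3.2 Connection to Parallel Learning and Selection

Adversarial responses in batches appear in parallel exact learning of particular concept classes [4], and in Valiant's parallel comparison model [16]. Those results concern fixed families of questions. We compare a $k$-round strategy with the sequential optimum of an arbitrary instance. We know of no earlier bounds on this ratio for $k>1$ when responses are ambiguous and adversarial.

## 4 Example

Take $n$ hypotheses and one unit cost question for each pair $\{a,b\}$. One response eliminates $a$, the other eliminates $b$, and both are valid for every other hypothesis. This is essentially the problem of finding a maximum by comparisons, and $OPT=n-1$.

Every question is certain to eliminate one hypothesis. Yet a batch of the $n-1$ questions that contain $a$ may eliminate only $a$. A matching is much better. It reserves different hypotheses for different questions, so it is certain to halve the version space. Section 5.1 extends this idea to all submodular objectives.

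Larger batches do better still. Splitting the hypotheses into groups of size $\lambda$ and asking every pair inside each group shrinks the version space by a factor of $\lambda$. This is how Valiant finds a maximum in $O(\log\log n)$ rounds. One might therefore expect that extra questions can always be traded for rounds at the rate of Proposition 3. Section 6.2 replaces the complete graph by a graph on which this trade is unavailable.

## 5 Batch Approximation Guarantees

### 5.1 Reserving Gain

Fix the record $S$ at the start of a round and write $D=D(S)>0$. On the ground set $E=Q\times R$, let
$$f(X)=D(S)-D(S\cup X).$$
This function is monotone and submodular, with $f(\emptyset)=0$.

We keep a vector $y\in\mathbb Z_{\ge0}^E$ of *reservations*. Write $y(A)=\sum_{e\in A}y(e)$ and $|y|=y(E)$. Define
$$\phi_y(X)=\min_{A\subseteq E}\big(f(X\cup A)-y(A)\big),\qquad \psi_y(X)=\phi_y(X)-\phi_y(\emptyset).$$
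Informally, $\psi_y$ is the gain that remains once the reservations have been set aside. Note that $\psi_0=f$. The idea of charging equal amounts to all of the adversary's options comes from primal-dual covering algorithms [2, 11].

**Lemma 1.** *For all $y$ and $X$:*

1. *$\psi_y$ is monotone and submodular, with $\psi_y(\emptyset)=0$.*
2. *If $y\le y'$, then $\psi_{y'}(X)\le\psi_y(X)$.*
3. *$\psi_y(X)\ge f(X)-|y|$.*
4. *If $0\le g\le\psi_y(e)$ and $y'\ge y+g\mathbf 1_e$, then $\psi_{y'}(X)\le\psi_y(X+e)-g$.*

*Proof.* Let $y\le y'$. Let $A$ attain $\phi_y(X)$ and let $A'$ attain $\phi_{y'}(X')$. Submodularity and monotonicity give
$$f(X\cup X'\cup A\cup A')+f\big((X\cap X')\cup(A\cap A')\big)\le f(X\cup A)+f(X'\cup A').$$
Also $y'(A\cup A')+y(A\cap A')\ge y(A)+y'(A')$. Subtracting,
$$\phi_{y'}(X\cup X')+\phi_y(X\cap X')\le\phi_y(X)+\phi_{y'}(X').$$
Taking $y'=y$ gives submodularity, and monotonicity is inherited from $f$. Taking $X'=\emptyset$ gives (2).

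Part (3) follows from $\phi_y(X)\ge f(X)-|y|$ and $\phi_y(\emptyset)\le0$.

For (4), part (2) lets us assume $y'=y+g\mathbf 1_e$. The minimum defining $\phi_y(X+e)$ is attained at a set containing $e$. Splitting on whether $e\in A$ therefore gives
$$\phi_{y'}(X)=\min\{\phi_y(X),\ \phi_y(X+e)-g\}.$$
Since $g\le\psi_y(e)$, this yields $\phi_{y'}(\emptyset)=\phi_y(\emptyset)$, and (4) follows. ∎

Call a pair $(q,r)$ *small* if $f((q,r))<D/2$. A pair that is not small halves the deficit by itself, so only small pairs need reservations.

**Lemma 2.** *Each question has fewer than $2\rho$ small pairs.*

*Proof.* If $(q,r)$ is small, then the hypotheses $h\in V(S)$ with $r\in q(h)$ contribute more than $D/2$ to $D(S)$. Each hypothesis is counted for at most $\rho$ responses. ∎

> **Algorithm 1: One Round of Reserving Greedy**
>
> 1. Set $y\Leftarrow0$ and $G\Leftarrow0$, and start with an empty batch.
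> 2. While $G<D/(8\rho)$:
>    - choose $q$ to maximize $\min_{r\in R}\psi_y((q,r))/c(q)$;
>    - let $g\Leftarrow\min_{r\in R}\psi_y((q,r))$;
>    - add $g$ to $y((q,r))$ for every small pair $(q,r)$;
>    - add $g$ to $G$, and add $q$ to the batch.
> 3. Submit the batch.

**Lemma 3.** *Algorithm 1 selects at most $|Q|$ questions. Whatever the responses, the deficit falls by some amount $\delta\ge D/(8\rho)$, and the batch costs at most $3\,GCC\cdot\delta/D$.*

*Proof.* Whenever a question is chosen, Lemma 2 gives $|y|\le2\rho G<D/4$. Let $T(q)$ be a response minimizing $\psi_y((q,r))$, and take the set $\hat Q$ that the definition of $GCC$ provides for $T$. By Lemma 1(1) and (3),
$$\sum_{q\in\hat Q}\psi_y((q,T(q)))\ge\psi_y(T(\hat Q))\ge D-|y|\ge\tfrac34D.$$
Hence the chosen question satisfies
$$g\ge\frac{3D}{4\,GCC}\,c(q)>0.\tag{1}$$

Suppose that the minimum defining $g$ is attained at a small pair $e$. Then Lemma 1(4) with $X=\{e\}$ shows that $\psi_y(e)=0$ after the update. By Lemma 1(2), the question $q$ is never chosen again. If the minimum is attained at a pair that is not small, then $g>D/2-D/4$ and the loop ends. So at most $|Q|$ questions are selected.

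Let $g_1,\dots,g_b$ be the chosen amounts and $e_1,\dots,e_b$ the pairs actually received. Let $y^i$ be the reservations after $i$ choices. If all the $e_i$ are small, Lemma 1(4) gives
$$\psi_{y^{i-1}}(\{e_i,\dots,e_b\})\ge g_i+\psi_{y^i}(\{e_{i+1},\dots,e_b\}).$$
Telescoping yields $\delta=f(\{e_1,\dots,e_b\})\ge G$.

If some $e_i$ is not small, then $\delta\ge D/2$. Since $g_b\le D$, we also have $G\le D/8+D$.

In both cases $\delta\ge D/(8\rho)$ and $\delta\ge\frac49G$. By (1), the batch costs at most $4\,GCC\cdot G/(3D)\le3\,GCC\cdot\delta/D$. ∎

**Theorem 1.** *Repeating Algorithm 1 solves any instance in at most $8\rho\ln(\alpha|H|)+1$ rounds, at cost at most $3(1+\ln(\alpha|H|))\,GCC$. The algorithm is deterministic and runs in polynomial time, given value oracles for the $F_h$.*

*Proof.* The deficit is an integer that starts at no more than $\alpha|H|$. Each round multiplies it by at most $1-1/(8\rho)$, which bounds the number of rounds. The sum of $\delta/D$ over all rounds is at most $1+\frac12+\dots+\frac1{\alpha|H|}$, which bounds the cost. Each value of $\phi_y$ is computed by one submodular minimization, which takes polynomial time [9]. ∎

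### 5.2 Sampling

For fewer rounds or larger ambiguity, we adapt the sample-and-prune method of Kumar, Moseley, Vassilvitskii and Vattani [13]. Their analysis takes a union bound over short subsequences of the sample. We take it over short sets of question-response pairs, so that a single sample is good against every choice of responses.

**Theorem 2.** *Let $m=\lfloor\sqrt k\rfloor$. Every instance of size at most $N$ satisfies*
$$OPT_k\le O\big(m^2N^{2/m}\log^2N\big)\cdot GCC.$$

*Proof.* Put $\Gamma=GCC$ and $\mu=2N^{1/m}$. Ignore all questions that cost more than $\Gamma$. For $0\le j\le\log_2N$, let *class $j$* consist of the questions with $\Gamma2^{-j-1}<c(q)\le\Gamma2^{-j}$. The remaining questions cost at most $\Gamma$ in total, and we add them all to the first batch.

We use $m$ phases of $m$ rounds each. Consider a phase that starts with deficit $D_0>0$, and put $\tau=D_0/(\mu\Gamma)$. Call $q$ *useful at $S$* if
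$$D(S)-D(S+(q,r))\ge\tau c(q)\quad\text{for every }r\in R.$$
Let $U_j(S)$ be the set of useful questions in class $j$. By submodularity, it can only shrink as $S$ grows.

*One round.* Let $S$ be the current record and put $z=\mu2^{j+1}$. If $U_j(S)\ne\emptyset$, draw $\lceil4\mu z\ln N\rceil$ questions from it uniformly and independently. Call the sample *good* if it meets $U_j(S\cup Z)$ for every $Z\subseteq Q\times R$ with
$$|Z|\le z\quad\text{and}\quad|U_j(S\cup Z)|>|U_j(S)|/\mu.$$
There are at most $N^{3z}$ such sets $Z$, and each is missed with probability at most $N^{-4z}$. So the sample is good with probability at least $1-N^{-4}$. Submit a good sample from each class.

Consider any responses, and fix $j$. Start with $Z=\emptyset$. While some received pair $(q,r)$ of class $j$ lowers $D(S\cup Z)$ by at least $\tau c(q)$, add it to $Z$. Each addition gains more than $D_0/z$, so $|Z|\le z$. When this stops, no sampled question of class $j$ is useful at $S\cup Z$. Since the sample is good, $|U_j(S\cup Z)|\le|U_j(S)|/\mu$. The new record contains $S\cup Z$, so the number of useful questions in class $j$ has fallen by a factor of at least $\mu$.

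*One phase.* Since $\mu^m>N$, after $m$ rounds no question of cost at most $\Gamma$ is useful. Let $T$ give each such question a response with gain below $\tau c(q)$. Take the set $\hat Q$ that the definition of $GCC$ provides for $T$. By submodularity, the current deficit is at most $\tau c(\hat Q)\le D_0/\mu$.

After $m$ phases the deficit is below 1, and is therefore 0. Each class costs $O(\mu^2\Gamma\log N)$ per round. There are $O(\log N)$ classes and at most $m^2\le k$ rounds. ∎

The same proof works for any known $\Gamma\ge GCC$, with $\Gamma$ in the cost bound. Submitting the samples without checking them then gives a randomized algorithm that runs in time polynomial in $N$ and $k$. It fails with probability $O(m^2N^{-4}\log N)$ against any adversary.

## 6 Negative Results

### 6.1 From Gadgets to Instances

Both lower bounds come from one construction. Its ingredient is a hypergraph that plays the role of the complete graph in Section 4.

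Let $W\ge2^{16}$, $1\le s\le W$ and $\rho\ge2$ be integers. A *$(W,s,\rho)$-gadget* is a hypergraph on a vertex set $X=[W]\times P$, for some finite set $P$. We write $M=|X|$ and call each set $\{a\}\times P$ a *cluster*. Every edge has at most $\rho$ vertices and meets at least two clusters. We require two properties.

- **(G1)** If $Y\subseteq X$ contains no edge, then all but at most $\rho M/W$ vertices of $Y$ lie in one cluster.
- **(G2)** There is a random set $Z\subseteq X$ that contains each vertex with probability at least $W^{-1/(4s)}$, and each edge with probability at most $W^{-2}$.

Property (G1) lets a sequential strategy find the target's cluster. Property (G2) lets the adversary hide that cluster from a batch strategy for $s$ rounds.

We stack $L$ copies of the gadget along a tree, as is usual in lower bounds on rounds [1, 8]. Doing this directly would need $M^L$ hypotheses, which is too many. We avoid this in two ways. No question can distinguish vertices of a cluster against the adversary's will once that cluster has been conceded. We also sample the hypotheses from the product space, as in randomized graph products [3].

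**Lemma 4.** *Given a $(W,s,\rho)$-gadget and an integer $L\ge1$, there is an exact active learning instance with unit costs, $|R|=\rho$, and size $\exp(O(L\ln W+\rho\ln M))$, such that*
$$OPT\le3\rho LM\qquad\text{and}\qquad OPT_{sL}>\sqrt W\,M.$$

*Proof.* **Hypotheses.** Let $\Omega=(X\times[W])^L\times X$, with the uniform measure. We write its points as
$$((v_1,t_1),\dots,(v_L,t_L),v_{L+1})$$
and call the $t_i$ *tags*. A *box* is a product of subsets of the $L+1$ factors.

There are at most $2^{2LMW}$ boxes. A sample of $4LMW^{2L+1}$ random points misses a given box of measure at least $W^{-2L}/2$ with probability at most $e^{-2LMW}$. So some sample meets every such box. Let $H$ contain two copies of each point of this sample, and number the hypotheses in binary. Since $M\ge W\ge2^{16}$, at most $LM$ bits are needed.

A *node* is a sequence $\nu\in[W]^i$ with $0\le i\le L$. It is a *leaf* if $i=L$. A point lies *under* $\nu$ if $\nu$ lists the clusters of $v_1,\dots,v_i$. Its *vertex at $\nu$* is then $v_{i+1}$. If $i<L$, its *tag at $\nu$* is $t_{i+1}$.

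**Questions.** At each node $\nu$ that is not a leaf there are two kinds of questions. All of their responses are valid for hypotheses that are not under $\nu$.

- An *edge question* $(\nu,e)$ has a response "strike $v$" for each $v\in e$. This response eliminates exactly the hypotheses under $\nu$ whose vertex at $\nu$ is $v$.
- A *witness question* $(\nu,v,t)$, for $v\in X$ and $t\in[W]$, has two responses. "No" eliminates exactly the hypotheses under $\nu$ with vertex $v$ and tag $t$ at $\nu$. "Yes" eliminates exactly the hypotheses under $\nu$ whose vertex at $\nu$ is outside the cluster of $v$.

At each leaf $\nu$, and for each $v\in X$, there are unambiguous yes/no *leaf questions*. One asks whether the target is under $\nu$ with vertex $v$. For each bit position, another asks whether this holds and that bit of the target's number is 1.

Every hypothesis has a valid response to every question. There are at most $2W^L$ nodes and at most $M^\rho$ edges, so the size is as claimed.

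**A sequential strategy.** Suppose that the target is known to be under a node $\nu$ that is not a leaf. While the unstruck vertices contain an edge, ask that edge. This takes at most $M$ questions.

By (G1), at most $\rho M/W$ unstruck vertices now lie outside some cluster $a$. Ask all $W$ witness questions for each of them. A "yes" identifies the target's cluster. If every response is "no", the target's cluster is $a$. Either way we move to a child of $\nu$, having asked at most $(\rho+1)M$ questions.

At the leaf, at most $M+LM$ questions identify the target. The total is at most $(\rho+3)LM\le3\rho LM$.

**The adversary.** Put $B=\sqrt W\,M$ and consider any strategy with $sL$ rounds. If a batch would bring the number of questions above $B$, treat that batch and all later ones as empty. We will answer so that two hypotheses remain consistent with every response. The play is then legal, and the strategy either fails or exceeds $B$ questions.

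The adversary keeps a *current node*, starting at the root, and moves to a child after every $s$ rounds. A repeated question receives its earlier response. At a node that has never been current, the adversary strikes an arbitrary vertex of each edge and says "no" to all other questions. Each such response *touches* one vertex of that node, in the sense that it eliminates only hypotheses under the node with that vertex.

We maintain the following invariant: when a node becomes current, at most $M/2$ questions have been asked at it. This holds at the root.

Suppose that a node $\nu$ of depth $i<L$ has just become current. Let $U$ be its set of untouched vertices, so that $|U|\ge M/2$. Consider each of the next $s$ rounds. By (G2) and averaging, some outcome $Z$ satisfies
$$|U\cap Z|-\#\{\text{edges asked at $\nu$ in this round that lie inside }Z\}\ \ge\ W^{-1/(4s)}|U|-BW^{-2}.$$
Replace $U$ by $U\cap Z$, and delete one vertex from each asked edge that is still inside $U$. Answer every edge question at $\nu$ by striking a vertex outside the new $U$. Answer every witness question at $\nu$ with "no".

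After these $s\le W$ rounds,
$$|U|\ge\tfrac12W^{-1/4}M-sBW^{-2}\ge\tfrac12W^{-1/4}M-W^{-1/2}M.$$
Delete from $U$ the vertices for which more than $W/2$ tags have been asked at $\nu$. There are at most $2B/W=2W^{-1/2}M$ of them. Since $W^{1/4}\ge16$, at least $W^{-1/4}M/4$ vertices remain.

It follows that at least $W^{3/4}/8$ clusters each contain at least $W^{-1/4}|P|/8$ vertices of $U$. For one of these clusters, say $a$, the number of questions asked so far at the child $\nu a$ is at most
$$8BW^{-3/4}=8W^{-1/4}M\le M/2.$$
Make $\nu a$ the current node. This preserves the invariant.

Let $A_{i+1}$ be the set of pairs $(v,t)$ such that $v\in U$ lies in cluster $a$ and $(\nu,v,t)$ has not been asked. Its measure in $X\times[W]$ is at least $W^{-5/4}/16\ge W^{-2}$. No response at $\nu$ so far has eliminated a point under $\nu$ whose vertex and tag form a pair in $A_{i+1}$.

Later responses at $\nu$ can preserve this. For a new edge question, the adversary strikes a vertex outside cluster $a$. For a new witness question $(\nu,v,t)$, it says "yes" if $v$ is in cluster $a$ and "no" otherwise.

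After $sL$ rounds the current node is a leaf. Let $A_{L+1}$ be its set of untouched vertices, which has measure at least $1/2$. Every point of the box $A_1\times\dots\times A_{L+1}$ lies under this leaf, so responses at nodes off the path to the leaf do not eliminate it. By construction, responses at nodes on the path do not eliminate it either. The box has measure at least $W^{-2L}/2$, so it contains two hypotheses. ∎

### 6.2 Yes/No Questions with Don't Cares

For $\rho=2$ we use the Borsuk graph of Erdős and Hajnal [5], which joins nearly antipodal points of a sphere. Feige, Langberg and Schechtman [7] used such graphs to separate the chromatic number from its vector relaxation. Here concentration of measure gives (G1), and the random caps of Karger, Motwani and Sudan [15] give (G2).

**Lemma 5.** *If $W\ge\max\{2^{16},e^{12s}\}$, then there is a $(W,s,2)$-gadget with $\ln M=O(s\ln(2s)\ln W)$.*

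*Proof.* Put $\eta=(12s)^{-1/2}$ and $d=\lceil32\eta^{-2}\ln(4W)\rceil$. The Voronoi cells of a maximal $\eta/8$-separated set partition the unit sphere of $\mathbb R^d$ into $J\le(17/\eta)^d$ cells, each of diameter at most $\eta/4$.

Form $P$ by choosing $\lceil2WJ\sigma\rceil$ points from each cell of measure $\sigma$. Then $2WJ\le|P|\le3WJ$, which gives the bound on $M$. Join $(a,x)$ and $(a',x')$ by an edge when $a\ne a'$ and $\|x+x'\|\le\eta$.

*(G1).* A union of cells of measure at most $1/(2W)$ contains at most $2J\le|P|/W$ points of $P$. So if $A,A'\subseteq P$ each have more than $|P|/W$ points, the unions of the cells that they meet each have measure greater than $1/(2W)$.

Apply Proposition 2 with $u=\eta/4$ to the first union and the negative of the second. This is allowed because $2e^{-u^2d/2}\le1/(2W)$. Moving within the two cells, we obtain $x\in A$ and $x'\in A'$ with $\|x+x'\|\le\eta$.

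Thus a set $Y$ that contains no edge has more than $|P|/W$ vertices in at most one cluster. The other clusters hold at most $|P|=M/W$ of its vertices in total.

*(G2).* Let $g$ be a standard Gaussian vector and put $\theta=\eta\sqrt{\ln W}$. Let
$$Z=\{(a,x):\langle g,x\rangle\ge\theta\}.$$
Since $(\theta+u)^2/2\le\theta^2+u^2$, each vertex lies in $Z$ with probability at least
$$\frac{e^{-\theta^2}}{\sqrt{2\pi}}\int_0^\infty e^{-u^2}\,du\ \ge\ \tfrac13W^{-1/(12s)}\ \ge\ W^{-1/(4s)}.$$
The last step uses $W^{1/(6s)}\ge e^2$.

If an edge lies in $Z$, then $\langle g,x+x'\rangle\ge2\theta$. This centered Gaussian variable has variance at most $\eta^2$, so the probability is at most $e^{-2\theta^2/\eta^2}=W^{-2}$. ∎

**Theorem 3.** *There is a constant $\gamma>0$ with the following property. For $1\le k\le\gamma\ln N$, some exact active learning instance with unit costs, two responses and size at most $N$ has*
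$$OPT_k\ge N^{\gamma/\sqrt{k\ln2k}}\cdot OPT.$$

*Proof.* Take $s=\lceil\sqrt{k/\ln2k}\,\rceil$ and $L=\lceil k/s\rceil$. Then $sL\ge k$ and $L+s\ln2s=O(\sqrt{k\ln2k})$.

Let $W=\lfloor N^{\beta/\sqrt{k\ln2k}}\rfloor$, where $\beta>0$ is a small absolute constant. Since $\ln N\ge k/\gamma$, choosing $\gamma$ small enough relative to $\beta$ ensures that
$$W\ge\max\{2^{16},\ e^{12s},\ (6k)^4\}.$$
Lemmas 4 and 5 give an instance of size $\exp(O(\sqrt{k\ln2k}\,\ln W))$, which is at most $N$ for small enough $\beta$. Its $k$-round gap is at least $\sqrt W/(6L)\ge W^{1/4}$. This exceeds the stated bound when $\gamma\le\beta/8$. ∎

The polylogarithmic factor in Theorem 2 is $N^{O(1/\sqrt k)}$ whenever $\sqrt k\le\ln N/\ln\ln N$. Combining Theorems 1, 2 and 3 gives the threshold described in the introduction.

**Corollary 1.** *Among instances of size at most $N$ and ambiguity at most 2, the largest $k$-round gap lies between $N^{\Omega(1/\sqrt{k\log2k})}$ and $N^{O(1/\sqrt k)}$ for $k\le\gamma\ln N$. In particular, it is $\exp(\Omega(\sqrt{\log N/\log\log N}))$ at $k=\lfloor\gamma\ln N\rfloor$. For $k\ge16\ln N+1$ it is at most $3(1+\ln N)$.*

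### 6.3 Larger Ambiguity

With more responses, a much simpler gadget matches Theorem 2. It is the hypergraph version of the example in Section 4. Write $\ell=\ln N/\ln\ln N$.

**Theorem 4.** *There is a constant $\gamma>0$ with the following property. For integers $1\le s\le L\le\gamma\ell$, some exact active learning instance with unit costs, $8s$ responses and size at most $N$ has*
$$OPT_{sL}\ge N^{\gamma/L}\cdot OPT.$$

*Proof.* Let $W=\lfloor N^{\beta/L}\rfloor$ for a small absolute constant $\beta>0$. If $\gamma$ is small enough relative to $\beta$, then $W\ge\max\{2^{16},(24L^2)^4\}$.

Let $P$ be a single point, so that $M=W$. Let every set of $\rho=8s$ vertices be an edge. A set containing no edge has fewer than $\rho=\rho M/W$ vertices, which gives (G1). For (G2), put each vertex in $Z$ independently with probability $W^{-1/(4s)}$. Each edge then lies in $Z$ with probability $W^{-2}$.

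Lemma 4 gives an instance of size $\exp(O(L\ln W))\le N$. Its gap is at least $\sqrt W/(24sL)\ge W^{1/4}$. ∎

**Corollary 2.**

1. *With unrestricted ambiguity, the largest $k$-round gap is $N^{\Theta(1/\sqrt k)}$ for $k\le(\gamma\ell/2)^2$.*
2. *Fix $A\ge6$ and let $N$ be large. For ambiguity at most $\rho$, where $\rho\ge2$, the number of rounds needed to guarantee a gap of at most $(\ln N)^A$ is*
$$\Omega_A\big(\min\{\rho\ell,\ \ell^2\}\big)\qquad\text{and}\qquad O\big(\min\{\rho\ln N,\ \ell^2\}\big).$$

*Proof.* For (1), use Theorem 2, and use Theorem 4 with $s=L=\lceil\sqrt k\,\rceil$.

For the upper bound in (2), use Theorem 1, or Theorem 2 with $m=\lceil\ell\rceil$. For the lower bound, use Theorem 3 if $\rho<8$. Otherwise use Theorem 4 with $L=\lfloor\gamma\ell/(A+1)\rfloor$ and $s=\min\{\lfloor\rho/8\rfloor,L\}$. ∎

The two bounds in (2) differ by a factor of at most $O(\log\log N)$. The number of rounds therefore grows essentially linearly with the ambiguity until $\rho$ is about $\log N$, and further ambiguity makes no difference.

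## 7 Future Work

For $\rho=2$, our bounds on the exponent of the gap differ by a factor of $\sqrt{\log k}$. The factor comes from discretizing the sphere, and we do not know whether a better gadget or a better algorithm would remove it.

Our adversary chooses the target in hindsight, as the worst-case model permits. We have not proved lower bounds for randomized strategies against a target that is fixed in advance. It would also be useful to approximate $OPT_k$ itself, since on a particular instance it may be far below the largest possible gap times $OPT$.
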